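# A Short Proof of the Vertex-Cut Characterization of Fault-Tolerant Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note revisits the theorem of Buchanan, Sung, Butenko, and Pasiliao that, for $d\ge k\ge 1$, a $d$-dominating set induces a $k$-connected subgraph exactly when it contains at least $k$ vertices of every vertex-cut. We obtain both directions from one observation about attaching vertices to a connected set. The proof works directly from the definitions and needs no case analysis, no argument by contradiction, and no special treatment of cuts that leave at most one vertex. For $d\ge k$, short proofs are also given for the dimension and 0-1 facets of the associated polytope and for the validity of the $r$-robust vertex-cut inequalities. For cycles with $k=d=1$, a direct count shows that these inequalities induce exponentially many facets.

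## 1 Introduction

A wireless network can route its messages through a small set of relay nodes, provided that the relays form a connected dominating set (CDS). When relays may fail, one asks for more: they should induce a $k$-connected subgraph, and every other node should be adjacent to at least $d$ of them.

Buchanan et al. (2015) showed that, when $d\ge k$, the connectivity requirement can be replaced by covering conditions on the vertex-cuts of the whole network. We regard this characterization, their Theorem 1, as the main theorem of their paper, since their formulations and polyhedral results for $d\ge k$ rest on it. The purpose of this note is to prove it more simply, in the same generality.

### 1.1 Notation and terminology

Throughout, $G=(V,E)$ is a simple graph on $n\ge1$ vertices, $N(v)$ is the set of neighbors of $v$, and $G[U]$ is the subgraph induced by $U$. Call a set $U\subseteq V$ *linked* if $G[U]$ is connected and $|U|\ge2$. With this abbreviation, the definitions of Buchanan et al. (2015) read as follows.

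**Definition 1.** *Let $C,S\subseteq V$, and let $k$ and $d$ be positive integers.*

- *$C$ is a vertex-cut if $V\setminus C$ is not linked.*
- *$G[S]$ is $k$-connected if every $T\subseteq S$ with $|S\setminus T|<k$ is linked.*
- *$S$ is a $k$-connected $d$-dominating set ($k$-$d$-CDS) if $G[S]$ is $k$-connected and each vertex of $V\setminus S$ has at least $d$ neighbors in $S$.*

In particular, a set whose removal leaves at most one vertex is a vertex-cut, and $G$ is $k$-connected exactly when all its vertex-cuts have at least $k$ vertices. We do not assume that $G$ is connected.

### 1.2 Existing proofs and related results

Buchanan et al. (2015) prove the two directions separately. Necessity is their Lemma 1, which supposes that some vertex-cut contains too few vertices of $S$. It reaches a contradiction in each of three cases: the cut leaves at most one vertex, one side of the cut misses $S$, or both sides meet $S$. For sufficiency, they extend cuts of $G[S]$ to cuts of $G$, and they obtain $k$-domination from the additional fact that neighborhoods are vertex-cuts.

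For ordinary connected domination in a non-complete graph, Kanté et al. (2014) proved that the CDSs are the transversals of the minimal vertex-cuts; see also Proposition 2.1 of Chiarelli and Milanič (2016). Lemma 2 of Nutov (2017) is a related criterion for a graph with a $k$-dominating set to be $k$-connected. Its proof also splits according to which sides of a cut meet the dominating set. Related integer programs are given by Ahn and Park (2015) and, with latency constraints, by Validi and Buchanan (2020).

The ingredients of our proof are familiar. That a vertex with $k$ neighbors keeps one of them after fewer than $k$ deletions is the idea of the classical expansion lemma (West 2001). That a $k$-$k$-CDS survives fewer than $k$ failures is the usual motivation for the notion (Dai and Wu 2006, Buchanan et al. 2015). The choice $X=\emptyset$ in (1) below corresponds to the cut extension of Buchanan et al.

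### 1.3 Our contributions

In Section 2, we arrange these ingredients into a single equivalence. The change is to fix the set of surviving relays and let the other vertices vary. The sides of a cut then never appear, so the three cases disappear, and the separate argument about neighborhoods is no longer needed. The theorem is elementary and its original proof is not long; the gain is that one observation replaces all of its parts.

In Section 3, we derive polyhedral results of Buchanan et al. (2015). These are their Theorem 2, whose proof they sketch, and their Propositions 4 and 5 on robust vertex-cuts. None of the statements is new, and Section 2 does not depend on Section 3.

## 2 The characterization of $k$-$d$-CDS

**Theorem 1** (Buchanan et al. 2015, Theorem 1). *Let $d\ge k\ge1$ be integers. A set $S\subseteq V$ is a $k$-$d$-CDS if and only if*

1. *every vertex-cut $C$ of $G$ satisfies $|S\cap C|\ge k$, and*
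2. *every $v\in V\setminus S$ satisfies $|S\cap N(v)|\ge d$.*

*Condition 1 alone is equivalent to $S$ being a $k$-$k$-CDS.*

*Proof.* For any $T\subseteq S$,

$$
\begin{array}{c}T\cup X\text{ is linked}\\ \text{for every }X\subseteq V\setminus S\end{array}
\quad\Longleftrightarrow\quad
\begin{array}{c}T\text{ is linked, and every vertex}\\ \text{of }V\setminus S\text{ has a neighbor in }T.\end{array}
\tag{1}
$$

For $\Rightarrow$, take $|X|\le1$. For $\Leftarrow$, every vertex of $X$ is attached to the linked set $T$.

Now require each side of (1) for all $T\subseteq S$ with $|S\setminus T|<k$. The left side becomes condition 1, because the sets $T\cup X$ are exactly the complements of the sets $C$ with $|S\cap C|<k$. The right side says that $S$ is a $k$-$k$-CDS, because a vertex has a neighbor in every such $T$ exactly when it has at least $k$ neighbors in $S$.

This proves the last assertion. Since $d\ge k$, adding condition 2 to both sides proves the first. $\square$

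**Corollary 1.** *Let $d\ge k\ge1$. Every superset of a $k$-$d$-CDS is a $k$-$d$-CDS, and $G$ has a $k$-$d$-CDS if and only if it is $k$-connected.*

*Proof.* Conditions 1 and 2 persist when $S$ grows. Hence a $k$-$d$-CDS exists exactly when $V$ is one. $\square$

## 3 Consequences for the $k$-$d$-CDS polytope

Fix $d\ge k\ge1$, and let $P\subseteq\mathbb R^V$ be the convex hull of the characteristic vectors of the $k$-$d$-CDSs. Call $Y\subseteq V$ *removable* if $V\setminus Y$ is a $k$-$d$-CDS. By Theorem 1, this means that

$$
|C\setminus Y|\ge k\ \text{ for every vertex-cut }C,
\qquad
|N(w)\setminus Y|\ge d\ \text{ for every }w\in Y.
\tag{2}
$$

Subsets of removable sets are removable. In the coordinates $y=\mathbf 1-x$, the polytope $P$ is the convex hull of the characteristic vectors of the removable sets.

**Theorem 2** (Dimension and 0-1 facets; Buchanan et al. 2015, Theorem 2). *Let $d\ge k\ge1$. Let $\Psi$ be the set of vertices that lie in a vertex-cut of size $k$ or have degree less than $d$. If $G$ is $k$-connected, then $\dim P=n-|\Psi|$. The polytope $P$ is full-dimensional exactly when $G$ is $(k+1)$-connected and has minimum degree at least $d$. In that case, for each $v\in V$,*

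1. *$x_v\le1$ induces a facet;*
2. *$x_v\ge0$ induces a facet exactly when $v$ lies in no vertex-cut of size $k+1$, and $v$ and all its neighbors have degree at least $d+1$.*

*Proof.* We apply a standard fact three times. If a nonempty family of sets is closed under taking subsets, then the dimension of the convex hull of its characteristic vectors equals the number of its singletons. Indeed, the hull contains the origin and the corresponding unit vectors, and every other coordinate vanishes on it.

If $G$ is not $k$-connected, then $P$ is empty. Otherwise $\emptyset$ is removable and, by (2), $\{v\}$ is removable exactly when $v\notin\Psi$. This gives the dimension formula. The criterion for full dimension is the statement that $G$ is $k$-connected and $\Psi=\emptyset$. Assume from now on that it holds.

The face $x_v=1$ corresponds to the removable sets avoiding $v$. These include $n-1$ singletons, so this face is a facet.

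The face $x_v=0$ corresponds, after a translation, to the sets $Y\subseteq V\setminus\{v\}$ for which $Y\cup\{v\}$ is removable. It is therefore a facet exactly when $\{v,z\}$ is removable for every $z\ne v$. By (2), the pair $\{v,z\}$ fails to be removable exactly when it lies in a vertex-cut of size $k+1$ or is an edge with an endpoint of degree $d$. Since $k+1\ge2$ and $v$ has a neighbor, excluding both possibilities for every $z$ gives the stated condition. $\square$

**Definition 2** (Buchanan et al. 2015). *For an integer $r\ge0$, a set $C\subseteq V$ is an $r$-robust vertex-cut if deleting any $r$ or fewer elements from $C$ leaves a vertex-cut.*

The next inequality was originally proved by induction on $r$, with a summation and a rounding at each step. One deletion suffices.

**Proposition 1** (Buchanan et al. 2015, Proposition 4). *If $d\ge k\ge1$ and $C$ is an $r$-robust vertex-cut, then $\sum_{v\in C}x_v\ge k+r$ is valid for $P$.*

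*Proof.* Let $S$ be a $k$-$d$-CDS, and delete $\min\{r,|S\cap C|\}$ vertices of $S$ from $C$. What remains is a vertex-cut, so it still contains at least $k\ge1$ vertices of $S$. Hence the minimum was $r$, and $|S\cap C|\ge k+r$. $\square$

**Proposition 2** (Exponentially many facets; cf. Buchanan et al. 2015, Proposition 5). *Let $G$ be a cycle on $n\ge4$ vertices, and let $k=d=1$. The $r$-robust vertex-cut inequalities, taken over all $r$, induce at least $2^{\lfloor n/3\rfloor}$ distinct facets of $P$.*

*Proof.* The empty set, every singleton, and every adjacent pair are removable. In particular, $P$ is full-dimensional.

Let $I$ be a maximal independent set, so that $|I|\ge2$. Any two or more of its vertices form a vertex-cut, so $I$ is $(|I|-2)$-robust. Its inequality reads $\sum_{v\in I}y_v\le1$. Each $v\notin I$ has a neighbor $s(v)\in I$. Equality holds for the $n$ removable sets $\{v\}$ with $v\in I$ and $\{v,s(v)\}$ with $v\notin I$. Their characteristic vectors span $\mathbb R^V$, so the inequality induces a facet. Different sets $I$ give non-proportional inequalities, and hence different facets.

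Number the vertices $1,\dots,n$ around the cycle. For each $j=1,\dots,\lfloor n/3\rfloor$, choose one endpoint of the edge $\{3j-2,3j-1\}$. The chosen vertices are independent, so they extend to a maximal independent set. No such set contains both endpoints of an edge, so different choices give different sets. $\square$

The facets and the tight points in this proof are those of Buchanan et al. (2015); only the count differs. They use the exact enumeration of Füredi (1987), which gives the sharper growth rate $(1.3247\ldots)^n$ for the same family.

## 4 Conclusion

For $d\ge k\ge1$, the vertex-cut characterization of $k$-$d$-CDSs follows by applying the equivalence (1) to each possible set of surviving relays. That equivalence involves neither $k$ nor $d$, so it also applies to an arbitrary family $\mathcal F$ of failure sets $F\subseteq S$. No vertex-cut $C$ has $S\cap C\in\mathcal F$ if and only if, for every $F\in\mathcal F$, the set $S\setminus F$ is linked and contains a neighbor of each vertex outside $S$.

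## References

Ahn, N., S. Park. 2015. An optimization algorithm for the minimum $k$-connected $m$-dominating set problem in wireless sensor networks. *Wireless Networks* **21** 783–792.

Buchanan, A., J.S. Sung, S. Butenko, E.L. Pasiliao. 2015. An integer programming approach for fault-tolerant connected dominating sets. *INFORMS Journal on Computing* **27** 178–188. Result numbers refer to the authors' version of March 2, 2016.

Chiarelli, N., M. Milanič. 2016. Linear separation of connected dominating sets in graphs. arXiv:1610.06539.

Dai, F., J. Wu. 2006. On constructing $k$-connected $k$-dominating set in wireless ad hoc and sensor networks. *Journal of Parallel and Distributed Computing* **66** 947–958.

Füredi, Z. 1987. The number of maximal independent sets in connected graphs. *Journal of Graph Theory* **11** 463–470.

Kanté, M.M., V. Limouzy, A. Mary, L. Nourine. 2014. On the enumeration of minimal dominating sets and related notions. arXiv:1407.2053.

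Nutov, Z. 2017. Improved approximation algorithms for $k$-connected $m$-dominating set problems. arXiv:1703.04230.

Validi, H., A. Buchanan. 2020. The optimal design of low-latency virtual backbones. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2019.0914.

West, D.B. 2001. *Introduction to Graph Theory*, 2nd ed. Prentice Hall.
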